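\documentclass[a4paper]{article}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}_{+}}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{A martingale proof of the rigidity upper bounds \\ for the Pearcey process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix $\rho\in\R$, and write $N(x)$ for the number of points in $[-x,x]$ of the Pearcey process with parameter $\rho$. We give a short proof of Charlier's bound
\begin{align*}
\limsup_{x\to\infty}\frac{\big|N(x)-\frac{3\sqrt3}{4\pi}x^{\frac43}+\frac{\sqrt3\rho}{2\pi}x^{\frac23}\big|}{\log x}\le\frac{4\sqrt2}{3\pi}\qquad\text{almost surely},
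\end{align*}
and of his rigidity upper bound and central limit theorem for the absolute values of the points. The known proof rests on the steepest descent analysis of a $3\times3$ Riemann--Hilbert problem. We replace that analysis by two applications of It\^o's formula to the Gaussian matrix model whose limit is the Pearcey process.
\end{abstract}

\noindent
{\small{\sc AMS Subject Classification (2020)}: 60B20, 60G55, 60G44, 60F05.}

\noindent
{\small{\sc Keywords}: Pearcey process, Rigidity, Dyson Brownian motion, Local law.}

\subsection*{Introduction and statement of results}

The Pearcey process arises at the cusp that forms when a gap closes in the spectrum of a large random matrix. Br\'ezin and Hikami \cite{BH} found it in Gaussian matrices with an external source, see also \cite{TW,BK}. It has since been shown to govern the cusps of complex Wigner-type matrices \cite{EKS} and of random skew plane partitions \cite{OR}.

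\medskip For $\rho\in\R$, it is defined as the determinantal point process on $\R$ with kernel
\begin{align*}
K_\rho(x,y)&=\frac{\mathcal P(x)\mathcal Q''(y)-\mathcal P'(x)\mathcal Q'(y)+\mathcal P''(x)\mathcal Q(y)-\rho\,\mathcal P(x)\mathcal Q(y)}{x-y},\\
\mathcal P(x)&=\frac1{2\pi}\int_{\R}e^{-\frac14t^4-\frac\rho2t^2+itx}dt,\qquad
\mathcal Q(y)=\frac1{2\pi}\int_{\Sigma}e^{\frac14t^4+\frac\rho2t^2+ity}dt,
\end{align*}
where $\Sigma$ runs from $\pm e^{\pi i/4}\infty$ to $0$ and from $0$ to $\pm e^{-\pi i/4}\infty$. Let $x_1<x_2<\ldots$ be the absolute values of its points. They are almost surely distinct, because the two-point correlation measure has a density. For $x\ge0$, put
\begin{align*}
N(x)=\#\{k:x_k\le x\},\qquad \mu(x)=\frac{3\sqrt3}{4\pi}x^{\frac43}-\frac{\sqrt3\rho}{2\pi}x^{\frac23}.
\end{align*}
Our aim is to give a simple proof of the following theorem of Charlier \cite[Theorem 1]{Ch}.

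\begin{theorem}\label{thm:main}
Fix $\rho\in\R$. Then
\begin{align}\label{clt}
\pi\,\frac{\mu(x_k)-k}{\sqrt{\log k}}\ \overset{d}{\longrightarrow}\ \mathcal N(0,1)\qquad\text{as }k\to\infty,
\end{align}
and for every $\epsilon>0$,
\begin{align}
&\lim_{s\to\infty}\PP\left(\sup_{x>s}\frac{|N(x)-\mu(x)|}{\log x}\le\frac{4\sqrt2}{3\pi}+\epsilon\right)=1,\label{rig1}\\
&\lim_{k_0\to\infty}\PP\left(\sup_{k\ge k_0}\frac{|\mu(x_k)-k|}{\log k}\le\frac{\sqrt2}{\pi}+\epsilon\right)=1.\label{rig2}
\end{align}
\end{theorem}

In \cite{Ch}, this is deduced from a rigidity criterion of Charlier and Claeys \cite{CC} and from the large $s$ asymptotics of $\E[e^{\gamma N(s)}]$, due to Dai, Xu and Zhang \cite{DXZ} and later extended by Charlier and Moreillon \cite{CM}. The deduction is brief, and the difficulty lies in the asymptotics. Their proof takes more than forty pages and involves a Lax pair, Hamiltonian identities, and the steepest descent analysis of a $3\times3$ Riemann--Hilbert problem. We use none of these results. Instead, we approximate the counting function of a matrix model by a martingale with nearly deterministic quadratic variation.

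\medskip Let $A$ be a deterministic $n\times n$ Hermitian matrix, and let $H_t$ be a complex Hermitian Brownian motion with $\E|(H_t)_{jk}|^2=t$. Write $\lambda_j(t)$ for the eigenvalues of $A+H_t$, and set
\begin{align*}
\nu_t=\sum_{j=1}^n\delta_{\lambda_j(t)},\qquad G_t(z)=\int\frac{d\nu_t(\lambda)}{\lambda-z},\qquad \Cp=\{z:\im z>0\}.
\end{align*}
Besides textbook stochastic calculus, we rely on three classical facts.

\begin{itemize}
\item[(a)] (Dyson, see \cite[Section 4.3.1]{AGZ}.) For $t>0$ the eigenvalues are distinct and satisfy $d\lambda_j=dB_j+\sum_{k\ne j}(\lambda_j-\lambda_k)^{-1}dt$, with independent standard Brownian motions $B_j$.

\item[(b)] (Free convolution with a semicircle law, see \cite{Bi}.) For $t\ge0$ and $z\in\Cp$, the equation
\begin{align}\label{pastur}
g=G_0(z+tg)
\end{align}
has exactly one solution $g=g_t(z)$ in $\Cp$. Moreover, $g_t(z)=\int(\lambda-z)^{-1}d\tilde\nu_t(\lambda)$ for a compactly supported positive measure $\tilde\nu_t$ of mass $n$.

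\item[(c)] (Tracy and Widom \cite[Section III]{TW}.) Let $n>\rho^2$ be even, and let $A$ have the eigenvalues $\pm a$, each with multiplicity $n/2$. Choose
\begin{align}\label{param}
a=n^{3/4}\Big(1+\frac{\rho}{2\sqrt n}\Big),\qquad T=\sqrt n\Big(1-\frac{\rho^2}{4n}\Big).
\end{align}
Then $\nu_T$ is determinantal, with a kernel that tends to $K_\rho$ uniformly on compact sets as $n\to\infty$.\footnote{This is stated in \cite{TW} for the transposed kernel, in terms of $n$ non-intersecting Brownian bridges from $0$ to $\pm b$, where $b=\sqrt{n/2}$. At time $\tau$ these are distributed as the eigenvalues of $\tau\,\mathrm{diag}(\pm b)+H_{\tau(1-\tau)/2}$, see \cite{ABK}. The scaling in \cite{TW} takes $\tau=\frac12+\frac{\rho}{4\sqrt n}$ and multiplies positions by $2\sqrt2\,n^{1/4}$, which gives \eqref{param}.}
\end{itemize}

In the setting of (c), let $N_n(s)=\nu_T([-s,s])$. By Hadamard's inequality, the Fredholm series for the generating function of $N_n(s)$ converges to that of $N(s)$. Hence, for fixed $s$,
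\begin{align}\label{limit}
N_n(s)\overset{d}{\longrightarrow}N(s)\qquad\text{as }n\to\infty.
\end{align}
Theorem \ref{thm:main} will follow quickly from the next statement, in which $\|X\|_p=(\E|X|^p)^{1/p}$.

\begin{proposition}\label{prop:mart}
There are constants $C$ and $s_0$, depending only on $\rho$, with the following property. If $s\ge s_0$ and $1\le p\le2\log s$, then for all sufficiently large even $n$ (depending on $\rho,s,p$) there is a real continuous martingale $(M_t)_{0\le t\le T}$ with $M_0=0$ and
\begin{align}\label{approx}
\big\|\pi\big(N_n(s)-\mu(s)\big)-M_T\big\|_p\le Cp^{2/3},\qquad
\big\|\langle M\rangle_T-\tfrac43\log s\big\|_p\le Cp^{2/3}.
\end{align}
\end{proposition}

The random errors in \eqref{approx} are controlled by a local law. It makes no assumption on $A$, so the cusp needs no special treatment.

\begin{proposition}\label{prop:local}
Let $\Delta_t=G_t-g_t$. There is an absolute constant $C$ such that, for all $n$, all deterministic Hermitian $A$, and all $t\ge0$, $p\ge1$ and $z\in\Cp$,
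\begin{align}\label{local}
\|\Delta_t(z)\|_p\le\frac{Cp^{2/3}}{\im z},\qquad\|\Delta_t'(z)\|_p\le\frac{Cp^{2/3}}{(\im z)^2}.
\end{align}
\end{proposition}

\begin{remark}
What matters about the exponent $\frac23$ is that it is less than $1$, so that the errors are $o(\log s)$ when $p=2\log s$. We do not recover the precise asymptotics of \cite{DXZ,CM}, and we do not address the lower bounds conjectured in \cite{Ch}.
\end{remark}

Several of the ideas below come from earlier work. Local laws for Dyson Brownian motion were proved along deterministic characteristics by Huang and Landon \cite{HL}, and along random ones by von Soosten and Warzel \cite{SW}. For Proposition \ref{prop:local} we follow a different quantity, namely the prediction that \eqref{pastur} makes for the final time when it is restarted from the current eigenvalues. This is an interpolation between a Gaussian matrix and its free model in the spirit of \cite{BBH}, and a dynamical interpolation of the same kind appears in \cite{WLZ}. Our main observation is the inequality \eqref{key}. It bounds the noise and the drift of the prediction in terms of its own imaginary part, so that no stability analysis and no net of spectral parameters are needed.

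Bourgade, Mody and Pain \cite{BMP} passed from a local law without logarithmic losses to the fluctuations of the counting function for $\beta$-ensembles. We use the same type of smoothing, which goes back to Selberg's work on the zeta function. The identity \eqref{logdet} is known: see Campbell \cite[Lemma 2.2]{Ca} and the references there, where it leads to a central limit theorem in the bulk. Dyson Brownian motion also gives the sharp rigidity constant for Wigner matrices \cite{BLZ}. Finally, as in \cite{Ch}, we pass from $N$ to $x_k$ by Gustavsson's argument \cite{Gu}, and our union bound is the one behind \cite{CC}.

\subsection*{Proofs of the main results}

We first derive Theorem \ref{thm:main} from Proposition \ref{prop:mart}. We then prove Proposition \ref{prop:local}, and finally Proposition \ref{prop:mart}. The value of $C$ may change from line to line. For $u>0$, let $\mu^{-1}(u)$ be the unique $x>0$ with $\mu(x)=u$, and note that $\mu^{-1}(u)\asymp u^{3/4}$ for large $u$. We will twice use the standard bound
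\begin{align}\label{bern}
\PP\Big(\sup_{t\le T}|M_t|\ge x,\ \langle M\rangle_T\le\beta\Big)\le2e^{-x^2/(2\beta)},\qquad x,\beta>0,
\end{align}
valid for real continuous local martingales starting at $0$.

\begin{proof}[Proof of \eqref{clt}]
Take $p=1$ in Proposition \ref{prop:mart} and put $V=\frac43\log s$. By the Dambis--Dubins--Schwarz theorem, $M_T=W(\langle M\rangle_T)$, where $W$ is a Brownian motion in a filtration for which $\langle M\rangle_T$ is a stopping time. It\^o's isometry gives
\begin{align*}
\E\big(M_T-W(V)\big)^2=\E\big|\langle M\rangle_T-V\big|\le C.
\end{align*}
Thus $\pi(N_n(s)-\mu(s))/\sqrt V$ is within $C/\sqrt V$, in $L^1$, of a standard normal variable. Testing against bounded Lipschitz functions and using \eqref{limit}, we find that
\begin{align}\label{cltN}
\frac{\pi(N(s)-\mu(s))}{\sqrt{\frac43\log s}}\overset{d}{\longrightarrow}\mathcal N(0,1)\qquad\text{as }s\to\infty.
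\end{align}
In particular, there are almost surely infinitely many points. Now fix $u\in\R$, and for large $k$ let $s=\mu^{-1}(k+\frac u\pi\sqrt{\log k})$. Then
\begin{align*}
\PP\Big(\pi\frac{\mu(x_k)-k}{\sqrt{\log k}}\le u\Big)=\PP\big(N(s)\ge k\big)=\PP\Big(\frac{\pi(N(s)-\mu(s))}{\sqrt{\log k}}\ge-u\Big).
\end{align*}
Since $\log k\sim\frac43\log s$, \eqref{clt} follows from \eqref{cltN}.
\end{proof}

\begin{proof}[Proof of \eqref{rig1} and \eqref{rig2}]
Fix $\kappa>\frac{4\sqrt2}{3\pi}$, and take $p=2\log s$. By Markov's inequality, each of the two errors in \eqref{approx} exceeds $\delta:=eCp^{2/3}=o(\log s)$ with probability at most $e^{-p}=s^{-2}$. Applying \eqref{bern} and letting $n\to\infty$, we get, for large $s$,
\begin{align*}
\PP\big(|N(s)-\mu(s)|>\kappa\log s\big)\le\frac2{s^2}+2\exp\Big(-\frac{(\pi\kappa\log s-\delta)^2}{\frac83\log s+2\delta}\Big)=\frac2{s^2}+s^{-\frac38\pi^2\kappa^2+o(1)}.
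\end{align*}
As $\frac38\pi^2\kappa^2>\frac43$, this is summable along $s_k=\mu^{-1}(k)\asymp k^{3/4}$. By the Borel--Cantelli lemma, almost surely $|N(s_k)-k|\le\kappa\log s_k$ for all large $k$. For $s_k\le x\le s_{k+1}$, monotonicity gives
\begin{align*}
N(s_k)-(k+1)\le N(x)-\mu(x)\le N(s_{k+1})-k.
\end{align*}
Letting $\kappa$ decrease to $\frac{4\sqrt2}{3\pi}$, we conclude that
\begin{align*}
\limsup_{x\to\infty}\frac{|N(x)-\mu(x)|}{\log x}\le\frac{4\sqrt2}{3\pi}\qquad\text{almost surely},
\end{align*}
which implies \eqref{rig1}. Now take $x=x_k$, so that $N(x)=k$. The last bound shows that $\mu(x_k)\sim k$, and hence $\log x_k\sim\frac34\log k$. Therefore $\limsup_k|\mu(x_k)-k|/\log k\le\sqrt2/\pi$ almost surely, which implies \eqref{rig2}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:local}]
In this proof $T\ge0$ is arbitrary. It suffices to show that
\begin{align}\label{imag}
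\|\im\Delta_T(z)\|_p\le Cp^{2/3}/y,\qquad y=\im z.
\end{align}
Indeed, Schwarz's integral formula for a half-plane gives
\begin{align*}
\Delta_T'(z)=\frac1\pi\int_\R\frac{\im\Delta_T(x+iy/2)}{(x+iy/2-z)^2}\,dx.
\end{align*}
By Minkowski's inequality, \eqref{imag} then yields the second bound in \eqref{local}, and the first follows by integrating from $z$ to $z+i\infty$. By the scaling $(A,T,z)\mapsto(A/y,T/y^2,z/y)$, we may assume that $y=1$ in \eqref{imag}.

\medskip\noindent\emph{Step 1: the prediction.} For $\lambda\in\R^n$ and $r\ge0$, let $U=U(\lambda,r)\in\Cp$ be the unique solution, given by (b), of
\begin{align}\label{defU}
U=\sum_jR_j,\qquad R_j=\frac1{\lambda_j-z-rU}.
\end{align}
The process $U_t=U(\lambda(t),T-t)$ starts at $U_0=g_T(z)$ and ends at $U_T=G_T(z)$. Write
\begin{align*}
v=\im U,\qquad\eta=1+rv,\qquad S_\ell=\sum_jR_j^\ell,\qquad Q=\sum_j|R_j|^4,\qquad D=1-rS_2.
\end{align*}
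We have $|R_j|\le1/\eta$ and $\im R_j=\eta|R_j|^2$. Hence $\sum_j|R_j|^2=v/\eta$ and $Q\le v/\eta^3$. Since $\re(R_j^2)=|R_j|^2-2(\im R_j)^2$,
\begin{align}\label{key}
\re D=\frac1\eta+2r\eta^2Q,\qquad\text{and so}\qquad|D|^2\ge\frac1{\eta^2}+r\eta Q\ge\frac{\eta Q}{v}+r\eta Q=\frac{\eta^2Q}{v}.
\end{align}
In particular $D\ne0$, and $U$ is smooth by the implicit function theorem.

\medskip\noindent\emph{Step 2: It\^o's formula.} Differentiating \eqref{defU}, with $\partial_j=\partial/\partial\lambda_j$, we obtain
\begin{gather*}
D\,\partial_rU=S_1S_2,\qquad D\,\partial_jU=-R_j^2,\\
\frac D2\,\partial_j^2U=\sum_kR_k^3\Big(\delta_{jk}+\frac{rR_j^2}{D}\Big)^2=R_j^3+\frac{2rR_j^5}{D}+\frac{r^2S_3R_j^4}{D^2}.
\end{gather*}
Symmetrizing in $j,k$ and using $R_j-R_k=-(\lambda_j-\lambda_k)R_jR_k$, we also have
\begin{align}\label{sym}
\sum_{j\ne k}\frac{R_j}{\lambda_j-\lambda_k}=\frac{S_2-S_1^2}{2},\qquad\sum_{j\ne k}\frac{R_j^2}{\lambda_j-\lambda_k}=S_3-S_1S_2.
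\end{align}
Thus the terms $S_1S_2/D$ and $S_3/D$ cancel in It\^o's formula, and with $r=T-t$ we are left with
\begin{align*}
dU_t=-\frac1D\sum_jR_j^2\,dB_j+b\,dt,\qquad b=\frac{2rS_5}{D^2}+\frac{r^2S_3S_4}{D^3}.
\end{align*}
Let $\sigma^2=Q/|D|^2$. By \eqref{key}, $\sigma^2\le v/\eta^2$, so that $r\sigma^2\le1/\eta$. Moreover $|S_4|\le Q$, $|S_5|\le Q/\eta$, and $r|S_3|^2\le rQv/\eta\le Q$ by Cauchy--Schwarz. Therefore
\begin{align}\label{coef}
\frac{d\langle v\rangle_t}{dt}\le\sigma^2\le\frac v{\eta^2},\qquad|b|\le\frac{2r\sigma^2}{\eta}+(r\sigma^2)^{3/2}\le\frac3{\eta^{3/2}}.
\end{align}
These coefficients are bounded, as $v\le n$. So the formula for $dU_t$ extends to $t=0$ even if $A$ has multiple eigenvalues.

\medskip\noindent\emph{Step 3: a one-dimensional estimate.} To handle small values of $v$, we pass to $h=(1+v^3)^{1/3}$. It satisfies
\begin{align*}
\max(1,v)\le h\le v+1,\qquad\frac{dh}{dv}=\frac{v^2}{h^2},\qquad\frac{d^2h}{dv^2}=\frac{2v}{h^5},\qquad q:=\frac{v}{h\eta}\le\frac1{1+rh}.
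\end{align*}
By \eqref{coef}, the drift of $h_t$ is at most $3q^{3/2}+q^2$ in absolute value, and $d\langle h\rangle_t/dt\le hq^2$. Both are bounded by
\begin{align*}
\frac{4h}{(1+rh)^{3/2}}\le\frac4r\min\Big(rh,\frac1{rh}\Big)^{1/2}.
\end{align*}
Let $u>0$, and stop the process when $|h_t-h_0|$ reaches $u$. Until then $h_t/h_0$ and $h_0/h_t$ are at most $1+u$, because $h_t,h_0\ge1$. Hence the total drift and the quadratic variation of the stopped process are both at most
\begin{align*}
\beta:=4\sqrt{1+u}\int_0^\infty\min\Big(rh_0,\frac1{rh_0}\Big)^{1/2}\frac{dr}r=16\sqrt{1+u}.
\end{align*}
For $u$ larger than an absolute constant, \eqref{bern} now gives
\begin{align*}
\PP\big(|h_T-h_0|\ge u\big)\le2e^{-(u-\beta)^2/(2\beta)}\le2e^{-u^{3/2}/64}.
\end{align*}
Thus $\|h_T-h_0\|_p\le Cp^{2/3}$. Since $|\im\Delta_T(z)|=|v_T-v_0|\le|h_T-h_0|+1$, this proves \eqref{imag}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mart}]
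Let $A$ and $T$ be as in (c). Implied constants depend only on $\rho$. We take $s$ large, and then $n$ large. Set
\begin{align*}
y=p^{2/3}s^{-1/3}\le1,\qquad z_1=s+iy,\qquad z_2=-s+iy.
\end{align*}
By symmetry $g_T(z_2)=-\overline{g_T(z_1)}$. From now on, $v$ denotes the common imaginary part of $g_T(z_1)$ and $g_T(z_2)$.

\medskip\noindent\emph{Step 1: the centering.} Since $G_0(w)=nw/(a^2-w^2)$, equation \eqref{pastur} for $g=g_T(z)$ reads
\begin{align*}
z=\Big(\frac{a^2}n-T\Big)g-\frac{g\,(z+Tg)^2}{n}.
\end{align*}
As $n\to\infty$, the coefficients of this cubic tend to those of $z=\rho g-g^3$, uniformly for bounded $z$. In particular $g_T$ is bounded on bounded subsets of $\Cp$, uniformly in $n$. By Cardano's formula, for large $z\in\Cp$ the roots of the limiting cubic are the three analytic functions $\omega+\rho/(3\omega)$, where $\omega^3=-z(1+\bigO(z^{-2}))$. They are never real. Looking at the imaginary axis, we see that exactly one of them lies in $\Cp$, namely
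\begin{align}\label{m}
m(z)=e^{\pi i/3}z^{1/3}+\frac\rho3e^{-\pi i/3}z^{-1/3}+\bigO(z^{-5/3}),
\end{align}
with principal branches. So for large $z\in\Cp$ we have $g_T(z)\to m(z)$, and $g_T'(z)\to m'(z)$ by Vitali's theorem. Integrate along the upper semicircle from $-s$ to $s$. Stieltjes inversion and bounded convergence give
\begin{align*}
\pi\tilde\nu_T([-s,s])=\im\int_{-s}^sg_T(z)\,dz\ \longrightarrow\ \im\int_{-s}^sm(z)\,dz=\pi\mu(s)+\bigO(s^{-2/3}).
\end{align*}
Also $\im m(z_1)\asymp s^{1/3}$ by \eqref{m}. Thus, for large $n$,
\begin{align}\label{center}
\tilde\nu_T([-s,s])=\mu(s)+\bigO(1),\qquad yv\asymp p^{2/3}.
\end{align}

\medskip\noindent\emph{Step 2: smoothing.} For $w\in\Cp$, let $L_t(w)=\int\log(w-\lambda)\,d(\nu_t-\tilde\nu_t)(\lambda)$. For $0<\alpha<\pi$,
\begin{align*}
\big|\alpha-\sin\alpha\cos\alpha-\pi\mathbf 1_{\alpha>\pi/2}\big|\le\pi\sin^2\alpha,
\end{align*}
because the left side is symmetric about $\frac\pi2$ and equals $2\int_0^\alpha\sin^2\theta\,d\theta$ for $\alpha\le\frac\pi2$. With $\alpha=\arg(z_k-\lambda)$, $k=1,2$, this becomes
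\begin{align*}
\Big|\arg(z_k-\lambda)+\re\frac y{\lambda-z_k}-\pi\mathbf 1_{\lambda>\re z_k}\Big|\le\pi\im\frac y{\lambda-z_k}.
\end{align*}
Integrating against $\nu_T$ and $\tilde\nu_T$, we get
\begin{align*}
\big|\im L_T(z_k)-\pi(\nu_T-\tilde\nu_T)\big((\re z_k,\infty)\big)\big|\le(1+\pi)\,y|\Delta_T(z_k)|+2\pi yv.
\end{align*}
Almost surely, neither measure has an atom at $-s$. Hence \eqref{local} and \eqref{center} yield
\begin{align}\label{smooth}
\big\|\pi\big(N_n(s)-\mu(s)\big)-\im\big(L_T(z_2)-L_T(z_1)\big)\big\|_p\le Cp^{2/3}.
\end{align}

\medskip\noindent\emph{Step 3: the martingale.} Differentiating \eqref{pastur} gives $\partial_tg_t=g_tg_t'$, and uniqueness in \eqref{pastur} gives
\begin{align}\label{char}
g_t\big(z+(T-t)g_T(z)\big)=g_T(z),\qquad0\le t\le T.
\end{align}
Let $w_k=w_k(t)=z_k+(T-t)g_T(z_k)$. Both points have imaginary part $\eta_t=y+(T-t)v$, and
\begin{align}\label{int}
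\int_0^T\frac{dt}{\eta_t^2}\le\frac1{yv}\le Cp^{-2/3}.
\end{align}
For fixed $w\in\Cp$, we have
\begin{align*}
d\int\log(w-\lambda)\,d\nu_t(\lambda)&=\sum_j\frac{dB_j}{\lambda_j-w}-\frac12G_t(w)^2dt,\\
\int\log(w-\lambda)\,d(\tilde\nu_t-\nu_0)(\lambda)&=-\frac12\int_0^tg_u(w)^2du.
\end{align*}
The first line is It\^o's formula combined with the first identity in \eqref{sym}. In the second line, both sides have the same $w$-derivative and vanish at $i\infty$. Now $L_t'=-\Delta_t$, and $dw_k=-g_t(w_k)\,dt$ by \eqref{char}. So the drift of $L_t(w_k(t))$ is $-\frac12(G_t^2-g_t^2)+g_t\Delta_t=-\frac12\Delta_t^2$. As $L_0=0$,
\begin{align}\label{logdet}
L_T(z_k)=\sum_j\int_0^T\frac{dB_j}{\lambda_j-w_k}-\frac12\int_0^T\Delta_t(w_k)^2dt.
\end{align}
By \eqref{local} with exponent $2p$ and by \eqref{int}, the last integral has $L^p$ norm at most $Cp^{4/3}p^{-2/3}=Cp^{2/3}$. Together with \eqref{smooth}, this proves the first bound in \eqref{approx} for
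\begin{align*}
M_t=\sum_j\int_0^t\im\Big(\frac1{\lambda_j-w_2}-\frac1{\lambda_j-w_1}\Big)dB_j.
\end{align*}

\medskip\noindent\emph{Step 4: the quadratic variation.} Extend $G_t$, $g_t$ and $m$ to the lower half-plane by conjugation. Write $f[\zeta,\xi]=\frac{f(\zeta)-f(\xi)}{\zeta-\xi}$ and $f[\zeta,\zeta]=f'(\zeta)$, so that $G_t[\zeta,\xi]=\sum_j(\lambda_j-\zeta)^{-1}(\lambda_j-\xi)^{-1}$. The identity $2\im X\im Y=\re(X\overline Y-XY)$ gives
\begin{align*}
\langle M\rangle_T=\frac12\sum_{k,l=1}^2(-1)^{k+l}\int_0^T\re\big(G_t[w_k,\overline{w_l}]-G_t[w_k,w_l]\big)\,dt.
\end{align*}
Let $V_n$ be the same expression with $g_t$ in place of $G_t$. We have $|w_k-\overline{w_l}|\ge2\eta_t$, and the segment from $w_1$ to $w_2$ lies at height $\eta_t$. Hence, by \eqref{local}, both $\Delta_t[w_k,\overline{w_l}]$ and $\Delta_t[w_k,w_l]$ have $L^p$ norm at most $Cp^{2/3}/\eta_t^2$. By \eqref{int},
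\begin{align}\label{qv}
\|\langle M\rangle_T-V_n\|_p\le C.
\end{align}
It remains to compute $V_n$. Taking divided differences in \eqref{char}, we find
\begin{align*}
\re g_t[w_k,w_l]=\re\frac{g_T[z_k,z_l]}{1+(T-t)g_T[z_k,z_l]}=-\frac d{dt}\log\big|1+(T-t)g_T[z_k,z_l]\big|,
\end{align*}
and likewise with $\overline{w_l},\overline{z_l}$ in place of $w_l,z_l$. Since $T\to\infty$ as $n\to\infty$, it follows that
\begin{align*}
V_n=\frac12\sum_{k,l=1}^2(-1)^{k+l}\log\left|\frac{1+Tg_T[z_k,\overline{z_l}]}{1+Tg_T[z_k,z_l]}\right|\ \longrightarrow\ \log\left|\frac{m[z_1,\overline{z_1}]\;m[z_1,z_2]}{m'(z_1)\;m[z_1,\overline{z_2}]}\right|.
\end{align*}
By \eqref{m}, $m[z_1,\overline{z_1}]=\im m(z_1)/y\asymp s^{1/3}/y$, while the three numbers
\begin{align*}
m[z_1,z_2]=\frac{\re m(z_1)}s,\qquad m[z_1,\overline{z_2}]=\frac{m(z_1)}{z_1},\qquad m'(z_1)=\frac1{\rho-3m(z_1)^2}
\end{align*}
have modulus $\asymp s^{-2/3}$. Thus, for large $n$,
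\begin{align*}
V_n=\log(s/y)+\bigO(1)=\tfrac43\log s-\tfrac23\log p+\bigO(1).
\end{align*}
With \eqref{qv}, this proves the second bound in \eqref{approx}.
\end{proof}

\end{document}
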